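# Pliable Sampling in High Dimension: The Sharp Number of Samples per Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler that must produce many points can learn from its past evaluations of the target. For adaptive rejection samplers, the known guarantees require a budget exponential in the dimension. We determine what learning achieves on much smaller budgets, for peaky and multimodal targets proportional to $e^{h}\,d\gamma$. Here $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, and $h$ is only assumed to be $L$-Lipschitz. One sample is known to cost about $e^{L^2/8}$ evaluations. Past this budget, for $L^2\ll d\le e^{o(L^2)}$ and $\log n=O(L^2)$, we prove that the largest number of samples obtainable from $n$ evaluations is
$$n\,\exp\Big(-\tfrac12\big(L-\sqrt{2\log n}\big)_+^2+o(L^2)\Big).$$
The samples are i.i.d. with high probability, and no adaptive algorithm does better.

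## 1 Introduction

When a density $f$ is expensive to evaluate, a sampler is judged by the number of independent samples it returns per evaluation. For rejection sampling this is the acceptance rate, which is small unless a good proposal is available.

Adaptive methods build the proposal from earlier evaluations. Gilks and Wild (1992) do so for univariate log-concave targets, and A* sampling (Maddison et al., 2014) uses a given decomposition of $\log f$. Pliable rejection sampling (PRS; Erraqabi et al., 2016) needs only smoothness. It evaluates $f$ at random points, forms a kernel estimate, and raises the estimate by a uniform error bound to get an envelope. With $n$ evaluations of an $s$-Hölder density in dimension $d$, it rejects a fraction of about $n^{-s/(3s+d)}$. For $s\le1$, Achddou et al. (2019) improve this to about $n^{-s/d}$, which is optimal among adaptive rejection samplers. Both rates are informative only when $n$ is exponential in $d$. Erraqabi et al. identify high dimension and *peaky* targets, such as Bayesian posteriors, as the two main limitations of their method.

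Some assumption is needed in high dimension, since one sample from a general smooth density can cost exponentially many evaluations (He and Zhang, 2025). We consider a Gaussian prior and an $L$-Lipschitz log-likelihood, so that $L$ measures peakiness. Such a target can have exponentially many modes in $L^2$. Vence-Nogueira (2026) proved that one sample costs $\Theta(Le^{L^2/8})$ evaluations, in the worst case over the dimension. Repeating that algorithm gives an acceptance rate of about $e^{-L^2/8}$, and we know of no better guarantee for many samples.

In practice, multimodal targets are often handled by mixing a learned proposal with local moves (Gabrié et al., 2022). Koehler et al. (2025) show that a chain started from earlier samples needs only to mix within the modes. However, its outputs all inherit the same errors in the weights of the modes. To obtain jointly i.i.d. samples these errors must be removed, and the earlier samples must also be paid for.

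In this paper we find the optimal exponent. For $L^2\ll d\le e^{o(L^2)}$, the number of evaluations needed for $T$ samples is as follows, up to a factor $e^{o(L^2)}$.

| Number of samples | One at a time | Optimal (Theorem 4) |
|---|---|---|
| $1\le T\le e^{L^2/2}$ | $T\,e^{L^2/8}$ | $\sqrt T\;e^{L^2/8}\,e^{(\log T)^2/(2L^2)}$ |
| $e^{L^2/2}\le T\le e^{O(L^2)}$ | $T\,e^{L^2/8}$ | $T$ |

The cost first grows like $\sqrt T$. At the budget $e^{L^2/2}$, which is subexponential in $d$, the exponential cost per sample has disappeared.

Our algorithm, *pliable Metropolis–Hastings* (PMH), keeps the first phase of PRS and evaluates $f$ at i.i.d. points from the prior. For any $t\le L$, about $e^{t^2/2}$ such points reduce the cost of every later sample to about $e^{(L-t)^2/2}$. Two new results explain this. Call a set *$t$-light* if no $t$-Lipschitz tilt of the Gaussian gives it mass above $1/4$.

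1. From about $e^{t^2/2}$ points, times a polynomial in $d$, one can learn an envelope that fails only on a $t$-light set (Theorem 1).
2. Under an $L$-Lipschitz tilt, local moves leave a $t$-light set in time about $e^{(L-t)^2/2}$, even if the set carries nearly all the mass (Theorem 2).

Several tools come from earlier work. We decompose a measure into concentrated pieces, in the spirit of Austin (2018) and Eldan (2018). We count the pieces by Hermite truncation, which Bizeul and Klartag (2025) use to learn Lipschitz functions. We estimate on each piece by importance sampling, with the sample size identified by Chatterjee and Diaconis (2018). Theorem 2 uses the needle decomposition of Klartag (2017). Our lower bound uses many copies of the hidden caps of Vence-Nogueira (2026) and Zhou and Suzuki (2026).

## 2 Setting

Let $d\ge2$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $\nu(\psi)=\int\psi\,d\nu$, and $W_2$ denotes the quadratic Wasserstein distance. The *tilt* of $\gamma$ by a Lipschitz function $\phi$ is
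$$\pi_\phi(dx)=e^{\phi(x)}\gamma(dx)/\gamma(e^\phi).$$

### 2.1 Assumption on the target density

**Assumption 1.** The target is $\pi=\pi_h$, where $h$ is $L$-Lipschitz for the Euclidean norm. The sampler knows $d$ and $L$, and can evaluate $f=e^h$ at any point.

The function $f$ need not be normalized or log-concave. Targets on $[0,A]^d$ are discussed in Section 3.5.

A *sampler with budget $n$* is a randomized algorithm that makes at most $n$ adaptive evaluations and returns points $Y_1,\dots,Y_T$. Other computation is not counted. The sampler is *$\delta$-perfect* if, for every $h$ satisfying Assumption 1, the joint law of its output is within total variation $\delta$ of $\pi^{\otimes T}$. Equivalently, the output can be coupled to equal an i.i.d. sample with probability at least $1-\delta$. In these terms, the question of Erraqabi et al. reads:

> What is the largest output size $T^\star(n)$ of a $\delta$-perfect sampler with budget $n$?

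We also write $n^\star(T)$ for the smallest budget that allows $T$ samples.

### 2.2 The kernels

Fix $\varepsilon\in(0,1]$ and $t\in(0,L]$. Throughout, $C$ denotes constants that depend only on $\varepsilon$, and $L$ is assumed large enough in terms of $\varepsilon$. Set
$$\eta=\frac{\varepsilon}{30},\qquad \kappa=\frac4{\eta^2},\qquad m=\lceil\kappa e^{4\kappa}\rceil,\qquad \Lambda=me^{2\kappa}.$$
These four numbers depend only on $\varepsilon$. Set also
$$a=\eta L^2,\qquad u=L-t,\qquad r=t+\eta L\le 2L,\qquad M=e^{r^2/2+5r}.$$

Our kernels are Gaussians displaced by a bounded, regular drift.

**Definition 1.** Let $Z_1,\dots,Z_m$ be i.i.d. with law $\gamma$. A *kernel* is the law of
$$Y=\frac1{\sqrt m}\sum_{i=1}^mZ_i+\frac1m\sum_{i=1}^m b_i(Z_1,\dots,Z_{i-1}),\tag{1}$$
where the $b_i$ are $C^1$ maps into $\mathbb R^d$ that satisfy, at every point,
$$|b_i|\le r,\qquad \|Db_i\|_{\rm op}\le\Lambda,\qquad \|Db_i\|_{\rm HS}\le\Lambda r.$$

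The next two lemmas are proved in Appendix A.

**Lemma 1.**

(a) For every kernel $K$ and every $L$-Lipschitz $\psi$, we have $\operatorname{Var}_K(\psi)\le(a/5)^2$.

(b) Every kernel has a density, and $w_K=\min(dK/d\gamma,\,M)$ satisfies $\gamma(w_K)\ge24/25$.

(c) There is a finite set $\mathcal K$ of kernels with $\log|\mathcal K|\le d^C$ such that every kernel is within $W_2$-distance $\eta L$ of an element of $\mathcal K$.

**Lemma 2.** Suppose that $F$ is $r$-Lipschitz and that $F(x)-\kappa|x|^2/2$ is concave. Then $\pi_F$ is within $W_2$-distance $\eta L$ of a mixture of kernels.

## 3 Algorithm and results

We first construct the estimator. We then describe the sampler, bound its cost, and show that the bound is optimal.

### 3.1 A bound that is uniform over tilts

Draw $X_1,\dots,X_N$ i.i.d. from $\gamma$, where
$$N=\lceil5M\log(2|\mathcal K|/\delta)\rceil .$$
For each $K\in\mathcal K$, let $\widehat c_K$ be a weighted median of the values $h(X_i)$, with weights $w_K(X_i)$. The same evaluations serve all kernels. Define $\widehat f=e^{\widehat h}$ by
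$$\widehat h=\arg\min\big\{\gamma(e^\psi):\ \psi\text{ is }L\text{-Lipschitz},\ \ K(\psi)\ge\widehat c_K\ \text{ for all }K\in\mathcal K\big\}.\tag{2}$$
Large constants are feasible in (2). The constraints bound $\psi(0)$ from below, and a bound on the objective bounds it from above. A minimizer therefore exists by Arzelà–Ascoli, and it is unique by strict convexity.

**Definition 2.** A Borel set $R$ is *$t$-light* if $\pi_\phi(R)\le1/4$ for every $t$-Lipschitz function $\phi$.

**Theorem 1** (proved in Appendix A). Under Assumption 1, with probability at least $1-\delta/2$:

(i) the set $\{f>e^{8a}\widehat f\}$ is $t$-light;

(ii) $\gamma(\min(f,\widehat f))\ge e^{-3a}\,\gamma(\widehat f)$.

Part (i) says that $e^{8a}\widehat f$ is an envelope outside a light set. Part (ii) says that this envelope is not too loose.

### 3.2 Pliable Metropolis–Hastings

PMH combines two Metropolis moves, each reversible for $\pi$.

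- The *global move* from $x$ proposes $x'\sim\pi_{\widehat h}$. It accepts with probability $\min\big(1,\frac{f(x')\widehat f(x)}{f(x)\widehat f(x')}\big)$.
- The *local move* proposes $x'=x\cos\vartheta+Z\sin\vartheta$ with $Z\sim\gamma$. It accepts with probability $\min(1,f(x')/f(x))$. This is the preconditioned Crank–Nicolson move (Cotter et al., 2013).

The remaining parameters are
$$\ell=L^2+\log(T/\delta),\qquad \vartheta^{-2}=40L^2\ell,\qquad \Gamma=\vartheta^{-2}e^{u^2/2+13a},\qquad k=\lceil7\ell\,\Gamma\rceil .$$

> **Algorithm 1: Pliable Metropolis–Hastings (PMH)**
>
> **Parameters:** $L$, $t$, $\varepsilon$, $T$, $\delta$.
>
> **Initial sampling.** Evaluate $f$ at $N$ independent points from $\gamma$.
>
> **Estimation of $f$.** Compute $\widehat h$ by (2).
>
> **Generating the samples.** Start $T$ independent chains from $\gamma$ and run each for $k$ steps. At each step, stay put with probability $1/2$, make a global move with probability $1/4$, and make a local move with probability $1/4$.
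>
> **Output:** the $T$ final states.

### 3.3 Analysis

The local moves must cover the set where the envelope fails. The following inequality gives the rate at which they leave it.

**Theorem 2** (proved in Appendix B). There is an absolute constant $c_0$ with the following property. Let $0<t\le L$, let $h$ be $L$-Lipschitz, and let $R$ be $t$-light. Every Lipschitz function $G$ that vanishes outside $R$ satisfies
$$\pi_h(G^2)\le c_0\,e^{(L-t)^2/2+4(L-t)}\,\pi_h(|\nabla G|^2).$$

We can now bound the cost of PMH.

**Theorem 3.** For every $\varepsilon\in(0,1]$ there is a constant $C$ such that, for all $d\ge2$, $L\ge C$, $t\in(0,L]$, $T\ge1$ and $\delta\in(0,1)$, PMH is $\delta$-perfect with budget
$$n\le e^{\varepsilon L^2}\Big[d^C\,e^{t^2/2}\log\frac e\delta\;+\;T\,e^{(L-t)^2/2}\log^2\frac{eT}\delta\Big].$$

*Proof.* PMH makes at most $N+T(k+1)$ evaluations. For large $L$ we have $M\le e^{t^2/2+2a}$ and $k+1\le e^{u^2/2+14a}\log^2(eT/\delta)$. With Lemma 1(c), this gives the budget.

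Condition on an estimate $\widehat h$ that satisfies Theorem 1. The chains are then independent, so it suffices to show that each ends within total variation $\delta/(2T)$ of $\pi$. Let $g=(h-\widehat h)_+$. This function is $2L$-Lipschitz, and $\min(f,\widehat f)=fe^{-g}$.

*Step 1: an inequality on the whole space.* Let $\chi=\min(1,(g-8a)_+)$, and let $G$ be bounded and Lipschitz. Then $G\chi$ vanishes outside a $t$-light set. Moreover $|\nabla\chi|\le2L\,\mathbf 1\{\chi<1\}$ almost everywhere. Theorem 2 gives
$$\pi(G^2)\le c_0e^{u^2/2+4u}\Big[2\pi(|\nabla G|^2)+8L^2\,\pi(G^2\mathbf 1\{\chi<1\})\Big]+\pi(G^2\mathbf 1\{\chi<1\}).$$
Since $\mathbf 1\{\chi<1\}\le e^{8a+1}e^{-g}$, we obtain for large $L$
$$\pi(G^2)\le B\big[\pi(|\nabla G|^2)+\pi(G^2e^{-g})\big],\qquad B=e^{u^2/2+9a}.\tag{3}$$

From now on $G$ is measurable with values in $[0,1]$. Let $P$ be the transition operator of PMH. Its Dirichlet form is
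$$\mathcal E(G)=\pi\big(G\,(G-PG)\big)=\tfrac14\mathcal E_{\rm glob}(G)+\tfrac14\mathcal E_{\rm loc}(G).$$

*Step 2: global moves.* Let $\omega=\min(f,\widehat f)$ and $c=\gamma(G\omega)/\gamma(\omega)$. We have $\min(f(x)\widehat f(y),f(y)\widehat f(x))\ge\omega(x)\omega(y)$. Hence, by Theorem 1(ii),
$$\begin{aligned}\mathcal E_{\rm glob}(G)&\ge\frac{\iint(G(x)-G(y))^2\,\omega(x)\omega(y)\,\gamma(dx)\gamma(dy)}{2\gamma(f)\gamma(\widehat f)}\\&=\frac{\gamma(\omega)}{\gamma(\widehat f)}\,\pi\big((G-c)^2e^{-g}\big)\ \ge\ e^{-3a}\,\pi\big((G-c)^2e^{-g}\big).\end{aligned}\tag{4}$$

*Step 3: local moves.* For the local proposal $x'$ from $x$, set
$$\bar G(x)=\mathbb E\,G(x'),\qquad D(x)^2=\mathbb E\,(G(x')-G(x))^2.$$
Differentiating the Gaussian density gives $\nabla\bar G(x)=\cot\vartheta\;\mathbb E[Z\,(G(x')-G(x))]$. By Cauchy–Schwarz,
$$|\bar G-G|\le D,\qquad|\nabla\bar G|\le D/\vartheta.\tag{5}$$

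Let $\beta=\mathbb P(h(X')<h(X)-1)$, where $X\sim\pi$ and $X'$ is the local proposal. Outside this event the acceptance probability is at least $1/e$, so
$$\pi(D^2)\le2e\,\mathcal E_{\rm loc}(G)+\beta.\tag{6}$$

To bound $\beta$, first take $X\sim\gamma$ and use the rotation argument of Maurey and Pisier (Pisier, 1986). With $X_s=X\cos s+Z\sin s$,
$$h(X')-h(X)=\int_0^\vartheta\nabla h(X_s)\cdot\dot X_s\,ds,$$
and $X_s,\dot X_s$ are independent standard Gaussians for each $s$. Jensen's inequality gives $\mathbb Ee^{\lambda(h(X')-h(X))}\le e^{\lambda^2\vartheta^2L^2/2}$ for all real $\lambda$. Under $\gamma$, the event thus has probability at most $e^{-1/(2\vartheta^2L^2)}=e^{-20\ell}$.

Gaussian concentration gives
$$\gamma\big((d\pi/d\gamma)^2\big)\le e^{2L^2},\qquad\pi\big((d\gamma/d\pi)^2\big)=\gamma(e^h)\gamma(e^{-h})\le e^{L^2}.\tag{7}$$
By Cauchy–Schwarz, $\beta\le e^{L^2-10\ell}\le e^{-9\ell}$.

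*Step 4: convergence.* Apply (3) to $\bar G-c$, and then use (4), (5) and (6):
$$\begin{aligned}\operatorname{Var}_\pi(G)&\le2\pi(D^2)+2B\Big[\vartheta^{-2}\pi(D^2)+2\pi(D^2)+2e^{3a}\mathcal E_{\rm glob}(G)\Big]\\&\le\Gamma\,(\mathcal E(G)+\beta).\end{aligned}$$
This is a weak Poincaré inequality (see Andrieu et al., 2022). Since $P$ is reversible and lazy, $P^2\preceq P$. Therefore
$$\operatorname{Var}_\pi(PG)\le\operatorname{Var}_\pi(G)-\mathcal E(G)\le(1-1/\Gamma)\operatorname{Var}_\pi(G)+\beta .$$
The function $PG$ also takes values in $[0,1]$, so we can iterate. Using $\Gamma\le40\ell^2e^{L^2}\le e^{2\ell}$,
$$\operatorname{Var}_\pi(P^kG)\le e^{-7\ell}+\Gamma\beta\le2e^{-7\ell}.$$
Finally, by (7),
$$|\gamma(P^kG)-\pi(G)|\le e^{L^2/2}\sqrt2\,e^{-7\ell/2}\le\delta/(2T).\qquad\blacksquare$$

### 3.4 The optimal number of samples

**Theorem 4.** Fix $\delta\in(0,1/2]$. Let $L\to\infty$, with $d/L^2\to\infty$ and $(\log d)/L^2\to0$. If $(\log T)/L^2\to\tau\in[0,\infty)$, then
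$$\frac{\log n^\star(T)}{L^2}\;\longrightarrow\;\tau+\frac12\Big(\frac12-\tau\Big)_+^2 .\tag{8}$$
Consequently, suppose that $(\log n)/L^2$ has a finite limit. If the limit is below $1/8$, then eventually $T^\star(n)=0$. If it is above $1/8$, then
$$T^\star(n)=n\,\exp\Big(-\tfrac12\big(L-\sqrt{2\log n}\big)_+^2+o(L^2)\Big).\tag{9}$$

*Proof.* Apply Theorem 3 with $t=\min(L,\;L/2+(\log T)/L)$. If $t<L$, then $e^{t^2/2}=Te^{(L-t)^2/2}$. If $t=L$, then $e^{t^2/2}\le T$. Since $\varepsilon$ is arbitrary, this proves the upper bound in (8). The lower bound is proved in Appendix C.

The right side of (8) equals $\frac12(\frac12+\tau)^2$ for $\tau\le1/2$, and equals $\tau$ afterwards. It is continuous and strictly increasing, and it starts at $1/8$. Since $n^\star$ is nondecreasing, inverting (8) gives the remaining claims. $\blacksquare$

### 3.5 Discussion

**Why the envelope is allowed to fail.** After evaluations at $x_1,\dots,x_n$, the smallest function certain to dominate $h$ is $\min_i(h(x_i)+L|x-x_i|)$. Suppose $h=0$ and $n=e^{o(d)}$. This function is then of order at least $L\sqrt d$ at most points, and the acceptance rate is $e^{-\Omega(L\sqrt d)}$, far below (9).

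**The accuracy required of a proposal.** Erraqabi et al. contrast importance sampling, which needs an estimate that is accurate in $L_2$, with rejection sampling, which needs accuracy in $L_\infty$. Theorem 1 gives an intermediate guarantee, namely accuracy on most of the mass of every $t$-Lipschitz tilt. It costs only a polynomial factor in $d$, and it suffices for i.i.d. sampling at the optimal exponent.

**Adaptivity and gradients.** PMH learns once, from a non-adaptive design. By Theorem 4, updating the proposal repeatedly cannot improve the exponent. For $\tau\le1/2$, gradients cannot improve it either, because the proof in Appendix C.1 applies to any oracle that depends only on $h$ in an arbitrarily small neighborhood of the query.

**Targets on a cube.** Let $f$ be a density on $[0,A]^d$ whose logarithm is $L'$-Lipschitz. This includes Lipschitz densities bounded away from zero. With $\Phi$ the Gaussian distribution function, the map $x\mapsto A(\Phi(x_1),\dots,\Phi(x_d))$ sends $\gamma$ to the uniform law. Theorem 3 therefore applies with $L=\max(C,AL'/\sqrt{2\pi})$. The same reduction works for any prior that is a known Lipschitz image of $\gamma$. Our lower bound concerns the Gaussian prior.

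**Limitations.** The results concern the number of evaluations. We do not give an efficient way to solve (2), and the proof gives $C=\exp(O(\varepsilon^{-2}))$, so PMH as stated is not a practical method. The total variation error $\delta$ is positive, although the cost depends on it only polylogarithmically.

## 4 Conclusion

For Lipschitz tilts of a high-dimensional Gaussian, we determined the exponent of the number of i.i.d. samples that a budget of evaluations can provide. A first phase of about $e^{t^2/2}$ evaluations leaves a cost of about $e^{(L-t)^2/2}$ per sample, and balancing the two is optimal.

Two questions remain open. The first is whether the factor $d^C$ can be removed, as it can for a single sample. The second is whether the same exponent can be reached with a running time comparable to the number of evaluations.

## A Proofs for the estimator

A density $e^{-\Psi}$ is *$c$-strongly log-concave* if $\Psi(x)-c|x|^2/2$ is convex. We use two standard facts (Bakry et al., 2014).

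- Such a law satisfies the Poincaré inequality with constant $1/c$. In particular, its covariance is at most $I/c$.
- If the log-density of $Q$ with respect to $\mathcal N(y,I/m)$ is $r$-Lipschitz, then $W_2(Q,\mathcal N(y,I/m))\le r/m$. This follows from Talagrand's transport inequality and the logarithmic Sobolev inequality.

### A.1 Proof of Lemma 1

(a) The vector $Y$ in (1) is a $(1+\Lambda)$-Lipschitz function of $Z=(Z_1,\dots,Z_m)$. By the Poincaré inequality, the standard deviation of $\psi(Y)$ is at most $(1+\Lambda)L$. This is at most $a/5$ for large $L$.

(b) Let $V_i=Z_i+b_i/\sqrt m$, so that $Y=\sum_iV_i/\sqrt m$. The map $Z\mapsto V$ is a triangular bijection with unit Jacobian. The log-density of $V$ with respect to $\gamma^{\otimes m}$, evaluated at $V$, is therefore
$$\frac1{\sqrt m}\sum_ib_i\cdot Z_i+\frac1{2m}\sum_i|b_i|^2 .$$
The first term is a sum of martingale differences and has variance at most $r^2$. The second is at most $r^2/2$. So the density is at most $M$ with probability at least $24/25$. It follows that $K(E)\le1/25+M\gamma(E)$ for every Borel set $E$. Taking $E=\{dK/d\gamma>M\}$ gives the claim.

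(c) Let $v=\frac1m\sum_ib_i$, a map from $\mathbb R^{md}$ to $\mathbb R^d$. Two kernels with drifts $v$ and $v'$ are at $W_2$-distance at most $\|v-v'\|_2$, where the norm is that of $L_2(\gamma^{\otimes m})$.

Let $j=\lceil(8\Lambda/\eta)^2\rceil$, and let $v_j$ be the projection of $v$ on polynomials of degree at most $j$. The Hermite expansion gives
$$\|v-v_j\|_2^2\le\mathbb E\|Dv\|_{\rm HS}^2/j\le(\eta L/4)^2 .$$
The polynomial $v_j$ lies in a ball of radius $2L$ in a space of dimension at most $d(md+1)^j$. That ball is covered by $(1+16/\eta)^{d(md+1)^j}$ balls of radius $\eta L/4$. From each of them that contains some $v_j$, choose one corresponding kernel. The chosen kernels form $\mathcal K$. $\blacksquare$

### A.2 Proof of Lemma 2

We split a sample from $\pi_F$ into $m$ blocks and resample them one at a time. Each resampling is close to a Gaussian shift.

*One block.* For $y\in\mathbb R^d$, let
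$$Q_y(dx)\propto\exp\big(F(x)-m|x-y|^2/2\big)\,dx .$$
This law is $(m-\kappa)$-strongly log-concave, and $m\ge2\kappa$. Integration by parts shows that its mean is
$$\mu(y)=y+b(y)/m,\qquad\text{where } b(y)=Q_y(\nabla F)\text{ and }|b|\le r .$$
Differentiating in $y$ gives $D\mu=m\operatorname{Cov}(Q_y)$. Hence
$$0\preceq D\mu\preceq(1+2\kappa/m)\,I,\qquad\|Db\|_{\rm op}\le m.\tag{10}$$
Likewise $Db=m\operatorname{Cov}_{Q_y}(\nabla F(X),X)$. Applying Cauchy–Schwarz to each row,
$$\|Db\|_{\rm HS}^2\le m^2\,\|\operatorname{Cov}(Q_y)\|_{\rm op}\,Q_y(|\nabla F|^2)\le2mr^2.\tag{11}$$

*One sweep.* Let $\xi=(\xi_1,\dots,\xi_m)$ have density proportional to $e^{F(\xi_1+\dots+\xi_m)}$ with respect to $\mathcal N(0,I/m)^{\otimes m}$. Its sum $S_0$ has law $\pi_F$. Resample the blocks in order, each from its conditional law given the others, and let $S_i$ be the sum after $i$ steps. Given the past,
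$$S_i\sim Q_{S_{i-1}-\xi_i}.$$
Each step preserves the joint law of the blocks, so $S_m\sim\pi_F$.

At step $i$, couple $Q_y$ optimally with $\mathcal N(y,I/m)$, where $y=S_{i-1}-\xi_i$. This gives a vector $Z_i\sim\gamma$, independent of $\xi$ and of all earlier steps, such that
$$S_i=\mu(S_{i-1}-\xi_i)+Z_i/\sqrt m+e_i .$$
Here $e_i$ is the centered displacement of the coupling. Given the past, it has mean zero and second moment at most $r^2/m^2$.

Now drop the errors. Set $Y_0=S_0$ and
$$Y_i=\mu(Y_{i-1}-\xi_i)+Z_i/\sqrt m .$$
Since $e_i$ is conditionally centered, (10) gives
$$\mathbb E|S_i-Y_i|^2\le(1+2\kappa/m)^2\,\mathbb E|S_{i-1}-Y_{i-1}|^2+r^2/m^2 .$$
Therefore
$$\mathbb E|S_m-Y_m|^2\le e^{4\kappa}r^2/m\le r^2/\kappa\le(\eta L)^2 .$$

*The conditional law is a kernel.* Fix $\xi$. Since $Y_0=\sum_i\xi_i$, the old blocks cancel, and
$$Y_m=\frac1{\sqrt m}\sum_iZ_i+\frac1m\sum_ib_i,\qquad b_i=b(Y_{i-1}-\xi_i).$$
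By (10), $Y_{i-1}$ is an $e^{2\kappa}$-Lipschitz function of $(Z_1,\dots,Z_{i-1})$. The chain rule with (10) and (11) gives $\|Db_i\|_{\rm op}\le\Lambda$ and $\|Db_i\|_{\rm HS}\le\Lambda r$. So the law of $Y_m$ given $\xi$ is a kernel. $\blacksquare$

### A.3 Proof of Theorem 1

*Step 1: the medians.* Fix $K\in\mathcal K$ and let $E=\{|h-K(h)|\le a\}$. By Lemma 1(a), $\gamma(w_K\mathbf 1_{E^c})\le K(E^c)\le1/25$. Consider the i.i.d. variables
$$w_K(X_i)\,\big(\mathbf 1_E(X_i)-\mathbf 1_{E^c}(X_i)\big).$$
By Lemma 1(b), their mean is at least $22/25$. They are bounded by $M$ in absolute value, and their second moment is at most $M$. By Bernstein's inequality, their sum is positive except with probability $e^{-N/(5M)}$. When it is positive, the points in $E$ carry more than half of the weight.

A union bound shows that, with probability at least $1-\delta/2$,
$$|\widehat c_K-K(h)|\le a\quad\text{for all }K\in\mathcal K.\tag{12}$$
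We work on this event.

*Step 2: proof of (ii).* Let $g=(h-\widehat h)_+$. For $K\in\mathcal K$, (2) and (12) give $K(h-\widehat h)\le a$. By Lemma 1(a), the standard deviation of $h-\widehat h$ under $K$ is at most $2a/5$. Hence
$$K(g)\le2a\quad\text{for all }K\in\mathcal K.\tag{13}$$
The function $\min(h,\widehat h)+3a=h-g+3a$ is $L$-Lipschitz. By (12) and (13), it is feasible in (2). The minimality of $\widehat h$ gives (ii).

*Step 3: proof of (i).* Let $\phi$ be $t$-Lipschitz. Then $\psi=\phi+\eta g/2$ is $r$-Lipschitz. Define
$$F(x)=\inf_y\big\{\psi(y)+\kappa|x-y|^2/2\big\}.$$
This function is $r$-Lipschitz. Also, $F(x)-\kappa|x|^2/2$ is an infimum of affine functions, so it is concave. Finally,
$$0\le\psi-F\le r^2/(2\kappa)\le\eta a/2.\tag{14}$$

By Lemma 2 and Lemma 1(c), $\pi_F$ is within $W_2$-distance $2\eta L$ of a mixture of elements of $\mathcal K$. Since $g$ is $2L$-Lipschitz, (13) gives $\pi_F(g)\le2a+4\eta L^2=6a$.

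The Kullback–Leibler divergence $\mathrm{KL}(\pi_F\,\|\,\pi_\phi)$ is nonnegative, so
$$\log\pi_\phi(e^{F-\phi})\le\pi_F(F-\phi)\le\tfrac\eta2\,\pi_F(g)\le3\eta a .$$
With (14), this gives $\pi_\phi(e^{\eta g/2})\le e^{7\eta a/2}$. By Markov's inequality,
$$\pi_\phi(g>8a)\le e^{-\eta a/2}\le1/4$$
for large $L$. $\blacksquare$

## B Proof of Theorem 2

We use the following form of the needle decomposition (Klartag, 2017; for the geometry of the rays, see also Caffarelli et al., 2002).

> Let $v$ be 1-Lipschitz on $\mathbb R^d$. A *ray* is a maximal nondegenerate segment, possibly unbounded, along which $v$ increases with slope one. The relative interior of a ray meets no other ray, and the endpoints of rays form a null set. The restriction of $\gamma$ to the union of the rays disintegrates as $\int\gamma_I\,\lambda(dI)$. For $\lambda$-almost every ray $I$, the measure $\gamma_I$ is carried by $I$ and has a 1-strongly log-concave density with respect to arclength.

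Write $\pi=\pi_h$ and $u=L-t$. Set
$$H(s)=8\exp\big(us-(s-3)_+^2/2\big),\qquad J=\int_0^\infty sH(s)\,ds .$$
Using $s\le e^s$ and completing the square, we see that $J$ is at most an absolute constant times $e^{u^2/2+4u}$.

**Claim.** If $G$ is Lipschitz, vanishes outside $R$, and equals $1$ on a closed set $S$, then $\pi(S)\le2J\,\pi(|\nabla G|^2)$.

*Step 1: choice of the rays.* Assume $\pi(S)>0$, and let $q=\pi(\,\cdot\mid S)$. Let $\phi$ maximize
$$q(\phi)-\log\gamma(e^\phi)$$
over $t$-Lipschitz functions. A maximizer exists by Arzelà–Ascoli and dominated convergence, since we may impose $\phi(0)=0$.

Differentiating along the segment from $\phi$ to another $t$-Lipschitz function $\psi$ gives
$$q(\psi)-\pi_\phi(\psi)\le q(\phi)-\pi_\phi(\phi).$$
So $v=\phi/t$ attains the supremum in the Kantorovich–Rubinstein duality for $q$ and $\pi_\phi$. There is therefore a coupling of $X\sim q$ and $Y\sim\pi_\phi$ with
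$$v(X)-v(Y)=|X-Y|\quad\text{almost surely}.\tag{15}$$

Decompose $\gamma$ along the rays of $v$. Parametrize each ray by arclength in the increasing direction, and discard the null set where the densities vanish. On a ray $I$, let $\pi_I$ be the density of $e^h\gamma_I/\gamma(e^h)$, and let $p_I$ be the probability density proportional to $e^\phi\gamma_I$. Since $\phi$ is affine on $I$, the density $p_I$ is 1-strongly log-concave.

Call a point of $I$ *low* if it lies below the $1/8$-quantile of $p_I$. The low points have total $\pi_\phi$-mass at most $1/8$.

*Step 2: growth along a ray.* We show that if $z$ is not low and $s\ge0$, then
$$\pi_I(z+s)\le H(s)\,\pi_I(z).\tag{16}$$
Along $I$, the function $h-\phi$ has slope at most $L-t=u$. So it suffices to prove that $p_I(z+s)\le8e^{-(s-3)_+^2/2}p_I(z)$.

Let $z_0$ be the mode of $p_I$, possibly an endpoint. If $z\ge z_0$, strong log-concavity gives $p_I(z+s)\le e^{-s^2/2}p_I(z)$.

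Suppose $z<z_0$. The ratio of a log-concave density to its distribution function is nonincreasing, so $p_I(z_0)\le8p_I(z)$. Strong log-concavity gives $p_I(x)\le p_I(z_0)e^{-(x-z_0)^2/2}$ for all $x$. Taking $x=z$ shows that $z_0-z\le\sqrt{2\log8}<3$. Taking $x=z+s$ then gives the required bound.

*Step 3: most of $S$ is joined to the complement of $R$.* Let $S_1$ be the set of $x\in S$ that lie in the interior of a ray containing a point $y<x$ that is neither low nor in $R$. This set is analytic, hence measurable.

Since $R$ is $t$-light, $Y$ is neither low nor in $R$ with probability at least $5/8$. In that case $Y\ne X$, because $S\subset R$. By (15), the two points then lie on a common ray with $Y<X$. Hence $\pi(S_1)\ge\pi(S)/2$.

*Step 4: proof of the claim.* Take $x\in S_1\cap I$ and a corresponding $y$. Since $G(x)-G(y)=1$, Cauchy–Schwarz gives
$$1\le\int_y^xG'(z)^2\,\pi_I(z)\,dz\ \int_y^x\frac{dz}{\pi_I(z)} .$$
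No point of $[y,x]$ is low. So (16) gives
$$\pi_I([x,\infty))\int_y^x\frac{dz}{\pi_I(z)}\le\int_y^x\int_{x-z}^\infty H(s)\,ds\,dz\le J .$$
On almost every ray, $|G'|\le|\nabla G|$ almost everywhere. Thus $\pi_I([x,\infty))\le J\,\pi_I(|\nabla G|^2)$. Taking the supremum over $x\in S_1\cap I$ and integrating over the rays gives $\pi(S_1)\le J\,\pi(|\nabla G|^2)$. This proves the claim.

*Step 5: from sets to functions.* We use Maz'ya's truncation argument (Maz'ya, 2011). We may assume $G\ge0$. For $j\in\mathbb Z$, apply the claim to $\min(1,(2^{1-j}G-1)_+)$ and $S=\{G\ge2^j\}$. This gives
$$\pi(G\ge2^j)\le2J\,4^{1-j}\,\pi\big(|\nabla G|^2\,\mathbf 1\{2^{j-1}<G<2^j\}\big).$$
Therefore
$$\pi(G^2)\le\sum_j4^{j+1}\pi(G\ge2^j)\le32J\,\pi(|\nabla G|^2).\qquad\blacksquare$$

## C Proof of the lower bound in Theorem 4

Consider a $\frac12$-perfect sampler with budget $n$ and output size $T$. In both cases below we draw $h$ at random, and probabilities include this draw.

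### C.1 The case $\tau<1/2$

*The targets.* Set
$$b=100\,T,\qquad t=\frac L2+\frac{\log(b/L)}L,\qquad \rho=\sqrt d+2L .$$
Then $t/L\to\frac12+\tau<1$ and $e^{L^2/2-Lt}=L/b$. Let $\Pi$ be the projection on the centered ball of radius $\rho$. Draw $\theta_1,\dots,\theta_b$ independently and uniformly on the unit sphere, and let
$$h(x)=L\max_{i\le b}\,(\theta_i\cdot\Pi x-t)_+ .$$
This function is $L$-Lipschitz.

Say that $x$ *hits* cap $i$ if $\theta_i\cdot\Pi x\ge t$. By the standard bound on spherical caps (Ball, 1997), a point independent of $\theta_i$ hits cap $i$ with probability at most
$$p=\exp\Big(-\frac{dt^2}{2\rho^2}\Big)=\exp\Big(-\tfrac12\big(\tfrac12+\tau\big)^2L^2+o(L^2)\Big).$$
Since $\frac12(\frac12+\tau)^2>\tau$, we have $bp\to0$.

*True samples hit many caps.* Let $D_i$ be the set of points of norm at most $\rho$ that hit cap $i$ and no other cap. Completing the square gives
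$$\gamma(f\mathbf 1_{D_i})=\frac Lb\,\mathcal N(L\theta_i,I)(D_i),\qquad\gamma(f)\le1+L .$$
A point drawn from $\mathcal N(L\theta_i,I)$ has norm at most $\rho$ and hits cap $i$ with probability $1-o(1)$. It hits another cap with probability at most $bp$.

So $\sum_i\gamma(f\mathbf 1_{D_i})$ is at most $L$ and has mean $(1-o(1))L$. With probability $1-o(1)$, it follows that
$$\sum_i\pi(D_i)=1-o(1),\qquad\max_i\pi(D_i)\le2/b .$$
Among $T$ true samples, each then lies in a set $D_i$ containing no other sample with probability at least $1-1/50-o(1)$. By Markov's inequality, for large $L$ the true samples hit at least $T/2$ distinct caps with probability at least $0.9$. The outputs of the sampler must do so with probability at least $0.4$.

*The sampler hits few caps.* Fix $i$, and run the sampler with the same internal randomness on the function obtained by deleting cap $i$. The queries and outputs of this run are independent of $\theta_i$. So the probability that one of them hits cap $i$ is at most $(n+T)p$. If none does, the run on $h$ is identical.

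The expected number of caps hit by the outputs is therefore at most $b(n+T)p$. Comparing the two bounds gives $0.2\,T\le100\,T(n+T)p$. Since $Tp\to0$,
$$n\ge\frac{1-o(1)}{500\,p}=\exp\Big(\tfrac12\big(\tfrac12+\tau\big)^2L^2-o(L^2)\Big).$$

### C.2 The case $\tau\ge1/2$

Give each of the $2^d$ orthants an independent uniform sign, and let $\sigma(x)$ be the sign of the orthant containing $x$, with ties broken by a fixed rule. Set
$$h=\sigma\psi,\qquad\psi(x)=\min(1,|x_1|,\dots,|x_d|).$$
The function $h$ is 1-Lipschitz.

The $\pi$-mass of an orthant is proportional to $\gamma(e^{\psi})$ or $\gamma(e^{-\psi})$, according to its sign. In particular, it is at most $e^22^{-d}$. Since $\gamma(\psi>1/(2d))\ge1/2$, we have $\gamma(e^\psi)-\gamma(e^{-\psi})\ge1/(2d)$. The fraction of positive signs is $1/2+O_P(2^{-d/2})$. So there is an absolute constant $c>0$ such that $\pi(\sigma)\ge3c/d$ with probability $1-o(1)$.

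Our assumptions give $T^22^{-d}\to0$ and $T/d^2\to\infty$. Hence, with probability $1-o(1)$, true samples lie in distinct orthants and satisfy
$$\sum_{i=1}^T\sigma(Y_i)\ge2cT/d .$$

Suppose $n\le cT/d$. Each evaluation reveals at most one sign. Given the run of the sampler and the signs of the queried orthants, the other signs are independent and uniform. If the outputs lie in distinct orthants, the sum above is at most $n$ plus a centered variable of variance at most $T$. By Chebyshev's inequality, the outputs satisfy both conditions with probability at most $d^2/(c^2T)\to0$. This contradicts the sampler being $\frac12$-perfect.

Therefore $n>cT/d=\exp(\tau L^2-o(L^2))$. $\blacksquare$
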